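# When Is JEPA Isotropy Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when predictive isotropy minimizes the excess risk of a linear Joint-Embedding Predictive Architecture (JEPA). Lin, Liu and Hu showed that a flat predictive spectrum minimizes an upper bound on this risk. In a Gaussian model, they showed that it minimizes the expected risk itself beyond an unspecified sample size. We identify that sample size. For embedding dimension $d$, context dimension $p$, target dimension $q$, signal energy $\tau$ and noise variance $\sigma^2$, the flat spectrum is the unique minimizer once $n\gtrsim p+q+d\sigma^2\sqrt{pq}/\tau$. This allows $d$ proportional to $p$ and $q$, and the last term is necessary. We also determine the extra risk of every other spectrum up to constants. For fixed $d$ and large $p,q$, we compute the threshold exactly. Below it, the best spectrum abandons some directions, and isotropy can be the worst choice.

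## 1 Introduction

We study how many samples make predictive isotropy optimal for JEPA. A JEPA predicts $K$ target embeddings from a $d$-dimensional context embedding [2], and its training often encourages isotropy [3]. Lin, Liu and Hu [1] explain this practice by treating linear JEPA as reduced-rank regression [4]. Their optimality theorem says that, at fixed signal energy, a flat predictive spectrum minimizes the excess-risk term of their oracle inequality [1, Theorem 4.2].

That theorem ranks upper bounds, so it need not rank the risks. Its companion [1, Proposition 4.3] does rank the expected risks in a Gaussian model. However, it requires $n$ to exceed an unspecified function of the dimensions, signal and noise. Three questions remain.

(Q1) How does the actual excess risk depend on the spectrum when the dimensions are comparable to $n$?

(Q2) How many samples make the flat spectrum optimal?

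(Q3) Which spectrum is optimal with fewer samples?

Write $p$ for the context dimension, $q=Kd$, and $\lambda_1,\dots,\lambda_d$ for the predictive spectrum. The answers depend on the noise floor $\lambda_\circ=\sigma^2\sqrt{pq}/n$. For (Q1), the empirical risk minimizer (ERM) satisfies

$$
\mathbb E\,\mathcal R_K(\widehat B_d)=\underbrace{\mathcal R_K^\star(d)}_{\text{oracle risk}}+\underbrace{\frac{\sigma^2}{K}\Big(\frac{dp}{n-p-1}+\frac{d(q-d)}{n-d-1}\Big)}_{\text{independent of the spectrum}}+\underbrace{\Theta\Big(\frac1K\sum_{i=1}^d\frac{\lambda_\circ^2}{\lambda_i+\lambda_\circ}\Big)}_{\text{spectral cost}} .
$$

For (Q2), isotropy becomes exactly optimal when the average eigenvalue exceeds a constant multiple of $\lambda_\circ$. For (Q3), when $d$ is fixed and $1\ll p\asymp q\ll n$, the best spectrum is flat on about $\sum_i\lambda_i/(3\lambda_\circ)$ directions and zero on the rest.

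**Contribution.** We work in the Gaussian model of [1].

- **A Two-Sided Oracle Inequality.** We determine the spectral cost for every spectrum of rank at most $d$, without a gap condition (Theorem 3.1).
- **Optimality at the Right Sample Size.** We prove exact optimality of isotropy under an explicit sample-size condition and quantify the loss of every competitor (Theorem 4.1). The signal-to-noise requirement is necessary up to a constant (Theorem 4.2).
- **The Exact Phase Transition.** For fixed $d$ in high dimension, we find the threshold constant and the optimal spectra on both sides of it (Theorem 4.4).

**Roadmap.** The model is in Section 2, the oracle inequality in Section 3, and the optimality results in Section 4. Section 5 closes the main text. Appendices A, B and C hold the cited tools, related work and proofs.

## 2 Preliminaries

Let $Z\in\mathbb R^p$ be the context, where $p$ is called $D_x$ in [1]. Let $Y\in\mathbb R^q$ stack the $K$ target embeddings of a frozen teacher. A linear encoder and predictor compose to a matrix $B$ of rank at most $d$, with risk $\mathcal R_K(B)=K^{-1}\mathbb E\|Y-BZ\|^2$. The minimum risk is $\mathcal R^\star_K(d)$. The ERM $\widehat B_d$ minimizes the empirical risk on $n$ independent samples.

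**Assumption 2.1 (Saturated Gaussian model).** We have $2\le d<\min(p,q)$ and $n\ge p+2$. The context is $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $Y\mid Z\sim\mathcal N(B^\star Z,\sigma^2I_q)$ with $\sigma>0$ and $\operatorname{rank}B^\star\le d$.

This assumption holds throughout. Put $T_K=B^\star\Sigma^{1/2}$. The *predictive spectrum* consists of the $d$ largest eigenvalues $\lambda_i\ge0$ of $T_K^\top T_K$, and $\tau=\sum_i\lambda_i$. *Predictive isotropy* means that all $\lambda_i$ equal $\tau/d$. Spectra with the same $\tau$ share both the oracle risk and $\mathbb E\|Y\|^2$.

Write $\mu=\min(p,q)$, $\nu=\max(p,q)$ and $m=\sqrt{pq}$.

**Definition 2.2 (Normalized excess risk).** Set $\lambda_\circ=\sigma^2m/n$, $t_i=\lambda_i/\lambda_\circ$ and $\bar t=\tau/(d\lambda_\circ)$. Define

$$
\mathcal E(t)=\frac K{\lambda_\circ}\big(\mathbb E\,\mathcal R_K(\widehat B_d)-\mathcal R^\star_K(d)\big),\qquad
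\mathcal E_\infty=\frac nm\Big(\frac{dp}{n-p-1}+\frac{d(q-d)}{n-d-1}\Big).
$$

The finite-sample results need the bottleneck to leave some room.

**Assumption 2.3 (Proper bottleneck).** For some $\gamma>0$, we have $\mu-d\ge\gamma(\mu+\log\nu)$.

Any fixed dimensions satisfy this for some $\gamma$. If $K\ge2$, $p\ge2d$ and $\mu\ge\log\nu$, then $\gamma=1/4$ works. Positive constants $c,C,C_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\gamma$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and

$$
\varepsilon=\sqrt{\frac{p+q}n},\qquad \alpha=\frac{(p-d)(q-d)}{pq}\cdot\frac n{n-d-1}.
$$

Under Assumption 2.3 and $n\ge2p$, we have $\gamma^2\le\alpha\le2$.

## 3 Main Theory

We first isolate the part of the risk that depends on the spectrum.

**Theorem 3.1 (Two-sided oracle inequality).** Suppose Assumption 2.3 holds and $n\ge C_0(p+q)$. For every $t\in[0,\infty)^d$,

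$$
c\sum_{i=1}^d\frac1{1+t_i}\le\mathcal E(t)-\mathcal E_\infty\le C\sum_{i=1}^d\frac1{1+t_i}.
$$

If $t_{\min}:=\min_it_i\ge C_0$, then $\mathcal E(t)-\mathcal E_\infty=\big(3\alpha+O(\varepsilon+1/t_{\min})\big)\sum_i1/t_i$.

*Proof.* The proof is in Section C.4. □

**Remark 3.2 (Weak directions).** The oracle inequality of [1] degrades with the relative gap, and the large-$n$ expansion there diverges as $\min_i\lambda_i\to0$. Theorem 3.1 shows that the cost of one direction levels off at order $\lambda_\circ/K$.

## 4 Predictive Isotropy

Bounds up to constants cannot locate an exact minimizer. We therefore compare spectra of equal trace directly.

### 4.1 Optimality Condition

**Theorem 4.1 (Finite-sample optimality of predictive isotropy).** Suppose Assumption 2.3 holds, $\tau>0$, and

$$
n\ge C_0\Big(p+q+\frac{d\,\sigma^2\sqrt{pq}}{\tau}\Big).\tag{4.1}
$$

Every spectrum of trace $\tau$, including those with zero eigenvalues, satisfies

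$$
c\sum_{i=1}^d\frac{(t_i/\bar t-1)^2}{1+t_i}\le\mathcal E(t)-\mathcal E(\bar t\mathbf 1)\le C\sum_{i=1}^d\frac{(t_i/\bar t-1)^2}{1+t_i}.\tag{4.2}
$$

In particular, the flat spectrum is the unique minimizer of the expected excess risk. If also $t_{\min}\ge C_0$, then

$$
\mathcal E(t)-\mathcal E(\bar t\mathbf 1)=\big(3\alpha+O(\varepsilon+1/t_{\min})\big)\Big(\sum_{i=1}^d\frac1{t_i}-\frac d{\bar t}\Big).\tag{4.3}
$$

*Proof.* The proof is in Section C.5. □

With the dimensions and a full-rank spectrum fixed, (4.3) recovers the expansion in [1, Proposition 4.3]. The error is now relative and uniform in the dimensions. It therefore remains informative arbitrarily close to isotropy.

The last term in (4.1) cannot be reduced by more than a constant factor.

**Theorem 4.2 (Failure at the noise floor).** Suppose Assumption 2.3 holds and $n\ge C_0(p+q)$. There is $\bar t\in[c,C]$ such that

$$
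\mathcal E(\bar t\mathbf 1)-\mathcal E(d\bar t,0,\dots,0)\ge cd .
$$

*Proof.* The proof is in Section C.6. □

By continuity, some spectra of full rank $d$ also beat isotropy at this trace. When $p\asymp q$, the loss is a constant fraction of the entire excess risk. The two theorems together give the order of the threshold.

**Corollary 4.3 (Critical energy).** Under the assumptions of Theorem 4.2, let $\tau_\star$ be the infimum of those $\tau_0>0$ for which isotropy is uniquely optimal at every trace $\tau>\tau_0$. Then $\tau_\star\asymp d\sigma^2\sqrt{pq}/n$.

### 4.2 Phase Transition and Partial Collapse

For fixed $d$ we can identify the constant. Assumption 2.3 and condition (4.1) are not needed here.

**Theorem 4.4 (Exact threshold).** Fix $d\ge2$. Let $n,p,q\to\infty$ with

$$
\sqrt{q/p}\to\beta\in(0,\infty),\qquad p/(n-p)\to\omega\in[0,\infty),\qquad\bar t\to\vartheta\in(1/d,\infty).
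$$

Put $a=3+2\omega$ and $b=\omega\beta$. Then, locally uniformly in $t\in[0,\infty)^d$,

$$
\mathcal E(t)-\mathcal E_\infty\to\sum_{i=1}^dg(t_i),\qquad
g(v)=\begin{cases}a+b-1+v,&v\le1,\\ a/v+b/v^2,&v\ge1.\end{cases}\tag{4.4}
$$

Let $t_\star\in(1,3)$ be the positive root of

$$
(a+b-1)\,v^2=a\Big(2-\frac1d\Big)v+b\Big(3-\frac3d+\frac1{d^2}\Big).
$$

1. If $\vartheta>t_\star$, isotropy is the unique minimizer at its trace for all large $n$.
2. If $\vartheta<t_\star$, isotropy fails to be a minimizer for all large $n$. Every limit point of minimizers has $k<d$ equal positive entries and $d-k$ zeros, where $k$ minimizes $k\,g(d\vartheta/k)+(d-k)g(0)$.
3. If $\vartheta\le1$, isotropy *maximizes* the limiting risk at its trace.

*Proof.* The proof is in Section C.7. □

**Remark 4.5 (How many directions to keep).** When $\omega=0$, we get $t_\star=3-3/(2d)$. The transition then occurs at

$$
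n\sim\Big(3d-\frac32\Big)\frac{\sigma^2\sqrt{pq}}{\tau}.
$$

The optimal number of active directions is an integer in $[1,d]$ nearest to $d\vartheta/3$. For example, take $d=3$, $p=q\ll n$ and $\vartheta=1$. The flat spectrum has $\mathcal E\to15$, while the rank-one spectrum has $\mathcal E\to11$.

## 5 Concluding Remarks

Predictive isotropy is optimal when each direction receives enough signal to stand clear of the noise floor $\sigma^2\sqrt{pq}/n$. We proved this for the expected risk itself, uniformly in the dimensions, and showed that the requirement is necessary. At lower signal levels it can be better to strengthen some directions and abandon the others. Appendix B discusses earlier work and the limits of the analysis.

# Appendix

## A Supplementary Theoretical Backgrounds

**Lemma A.1 (Monotonicity [5]).** Let $J,J',G$ be real matrices of the same shape, with $J,J'$ deterministic and $G$ having i.i.d. centered Gaussian entries. If $\sigma_i(J)\le\sigma_i(J')$ for every $i$, then the singular values of $J+G$ and $J'+G$ can be coupled so that the same inequalities hold almost surely.

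The diffusion coupling behind this lemma goes back to Śniady [6] for square complex matrices.

**Lemma A.2 (Gaussian matrices).** Let $\widehat\Sigma$ be the sample second moment of $n\ge p+2$ standard Gaussian vectors in $\mathbb R^p$.

1. For $k\le l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt l$ with probability at least $1-2e^{-u^2/2}$ [7, Theorem II.13].
2. For $u\ge1$, we have $\mathbb P\big(\|\widehat\Sigma^{-1}\|^{1/2}\ge uen/(n-p+1)\big)\le u^{-(n-p+1)}$ [8, Proposition A.3].
3. Write $\widehat\Sigma=LL^\top$ with $L=\begin{pmatrix}L_1&0\\L_{21}&L_2\end{pmatrix}$, where $L_1\in\mathbb R^{d\times d}$ and $L_2$ are symmetric positive definite. The three blocks are independent, and $\sqrt nL_{21}$ is standard Gaussian. Moreover $\mathbb EL_1^{-2}=\frac n{n-d-1}I$ and $\mathbb EL_2^{-2}=\frac n{n-p-1}I$ [9, Section 3.2].

**Lemma A.3 (Spiked eigenvalues).** Fix $d$ and let $p,q\to\infty$ with $\sqrt{q/p}\to\beta\in(0,\infty)$. Let $G_2$ be $q\times(p-d)$ with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\Lambda\succeq0$ be independent of $G_2$ and have rank $d$, with nonzero eigenvalues converging in probability to $\beta+v_i>0$. Then the $d$ largest eigenvalues of $\Lambda+G_2G_2^\top$ converge in probability to $\beta+\beta^{-1}+\chi(v_i)$. Here $\chi(v)=v+1/v$ for $v\ge1$, and $\chi(v)=2$ otherwise.

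This is [10, Theorem 2.1 and Remark 2.15] for the Marchenko–Pastur law with inverse Cauchy transform $y\mapsto1/y+1/(\beta(1-\beta y))$.

## B Related Works and Discussion

**Isotropy in JEPA.** The closest work is [1]. The model, the notion of predictive isotropy and the large-$n$ term proportional to $3\sum_i1/\lambda_i$ all come from there. Its arXiv version also treats rank-deficient competitors, again beyond an unspecified sample size. Das and Chaudhari [17] report that trained LeJEPA features are anisotropic. Their observations concern encoder features, whereas our threshold concerns the predictive spectrum.

**Reduced-rank regression and PCA.** Gap-free bounds for in-sample reduced-rank regression appear in [11, 12], and spectrum-dependent upper bounds for PCA in [13]. Such results control the total error up to constants. Comparing spectra requires control of the difference between two risks, which can be much smaller than either.

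**Matrix denoising.** At $\omega=0$, the function $g$ is the known loss of a retained singular component, up to an additive constant [14, 15]. Its extension to $\omega>0$ is a short consequence of [10]. The new content of Theorem 4.4 is the optimization over spectra and the exact optimality at finite $n$. Perturbation expansions of the truncated SVD appear in [16]. Our proofs use the classical tools of Riesz projectors, Neumann series and Duhamel's formula. They yield a dimension-free Hessian bound and a comparison that handles directions outside the perturbative regime.

**Limitations.** We assume Gaussian data, isotropic noise and $\operatorname{rank}T_K\le d$. We do not claim that the term $p+q$ in (4.1) is necessary. When $d$ grows, we determine the threshold only up to constants. The results rank population spectra under ERM and do not analyze a training regularizer.

## C Proofs of Main Text

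In Sections C.2 to C.6, Assumption 2.3 holds and $\varepsilon$ is below a sufficiently small constant.

### C.1 Reduction to Matrix Denoising

The ERM is equivariant under invertible linear maps of $Z$ and orthogonal maps of $Y$. We may thus take $\Sigma=I$ and $T_K=\lambda_\circ^{1/2}\operatorname{diag}(S,0)$, where $S=\operatorname{diag}(s)$ and $s_i^2=t_i$. The signs of $s$ do not affect the risk. Where defined, put $x_i=1/s_i$ and $X=\operatorname{diag}(x)$.

Take $L$ from Lemma A.2, and let $[\cdot]_d$ denote SVD truncation. By the Eckart–Young theorem, $\widehat B_d=[\widehat\Sigma_{YZ}L^{-\top}]_dL^{-1}$, where $\widehat\Sigma_{YZ}$ is the sample cross moment. Moreover,

$$
\mathbf Y:=\lambda_\circ^{-1/2}\widehat\Sigma_{YZ}L^{-\top}=\mathbf J+G,\qquad\mathbf J=\operatorname{diag}(SL_1,0),
$$

where $G$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of $L$. Set $N=\mathbf Y-[\mathbf Y]_d$ and $\Xi=[\mathbf Y]_d-\mathbf J=G-N$. Then $\Xi$ has rank at most $2d$, and its operator and Frobenius norms are at most twice those of $G$.

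Split $\Xi=[\Xi_1,\Xi_2]$ after column $d$. Averaging over $L_{21}$ and $L_2$ gives

$$
\mathcal E(t)=\mathbb E\|\Xi L^{-1}\|_F^2=\mathbb E\Big[\|\Xi_1L_1^{-1}\|_F^2+\frac{n+\operatorname{tr}L_1^{-2}}{n-p-1}\|\Xi_2\|_F^2\Big].\tag{C.1}
$$

**A monotone decomposition.** Put $\Delta=L^{-1}L^{-\top}-I$ and $\Upsilon=\operatorname{tr}(\Xi\Delta\Xi^\top)$. For $\mathcal I\subseteq[d]$, a subscript $\mathcal I$ means that the coordinates of $s$ or $x$ outside $\mathcal I$ are set to zero. Define

$$
\Phi=\mathbb E\|N\|_F^2,\qquad\Psi=\mathbb E\Upsilon,\qquad\dot\Phi_{\mathcal I}=2\,\mathbb E\langle\mathbf J_{\mathcal I},N\rangle=\sum_{i\in\mathcal I}s_i\frac{\partial\Phi}{\partial s_i}.
$$

The last equality holds because $\|N\|_F^2$ is a squared distance function of $\mathbf Y$, with gradient $2N$ almost everywhere.

Increasing $t_i$ increases $L_1S^2L_1$ in the semidefinite order. By Lemma A.1, $\Phi$ is therefore nondecreasing in each $t_i$, and $\dot\Phi_{\mathcal I}\ge0$. Also $\langle\mathbf Y,N\rangle=\|N\|_F^2$, so $\|\Xi\|_F^2=\|G\|_F^2-\|N\|_F^2+2\langle\mathbf J,N\rangle$. Hence

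$$
\mathcal E=\mathcal E_{[d]}\ge\mathcal E_{\mathcal I},\qquad\text{where }\ \mathcal E_{\mathcal I}:=m-\Phi+\dot\Phi_{\mathcal I}+\Psi.\tag{C.2}
$$

The functions $\mathcal E$ and $\Phi$ are invariant under permutations and sign changes of $s$. By (C.2), so is $\Psi$.

**A crude smoothness bound.** Suppose $\bar t\ge1$, $t\in[\bar t/2,2\bar t]^d$ and $\|v\|=\bar t$. Then

$$
|\partial_v^3\mathcal E(t)|\le C(m\bar t)^3.\tag{C.3}
$$

To see this, write $\mathcal E$ as the integral of $\|([\mathbf Y]_d-\mathbf J)L^{-1}\|_F^2$ against the Gaussian density of $\mathbf Y$, and differentiate at fixed $\mathbf Y$. The first three derivatives of $\mathbf J$ have Frobenius norm at most $C\sqrt{\bar t}\|L\|$. Each differentiation of the density therefore costs a factor of order $\sqrt{m\bar t}$ in moments, while the loss has moments of order $m$. Hölder's inequality gives the bound $Cm(m\bar t)^{3/2}$. This uses only moments of $\|L\|$ and $\|L^{-1}\|$ of a fixed order, which Lemma A.2 bounds in all our regimes.

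### C.2 Trace Forms and Their Stability

In Sections C.2 and C.3, transpose $\mathbf Y,\mathbf J,G,N,\Xi$ if $q>p$. Then

$$
\mathbf Y=[J+G_1,\,G_2]\in\mathbb R^{\mu\times\nu},\qquad J=\Pi A,\qquad\Pi=\begin{pmatrix}I_d\\0\end{pmatrix},
$$

where $A=SL_1$ if $q\le p$ and $A=L_1S$ otherwise. Define

$$
H=GG^\top-\tfrac\nu mI,\qquad M=\mathbf Y\mathbf Y^\top-\tfrac\nu mI=JJ^\top+JG_1^\top+G_1J^\top+H.
$$

Let $P$ project onto the top $d$ eigenvectors of $M$, and let $Q=I-P$. Thus $N=Q\mathbf Y$ and $\Xi=PG-Q\mathbf J$. Put

$$
\kappa=10\max(\|G_1\|,\|H\|^{1/2}),\qquad\xi=10\kappa\|L_1^{-1}\|,\qquad\ell_0=\lceil25+13\log m\rceil .
$$

We have $M=(J+G_1)(J+G_1)^\top-G_1G_1^\top+H$. Also, the quadratic forms of $M$ and $H$ agree on $\ker J^\top$, which has dimension at least $\mu-d$. These facts give

$$
M\succeq-\tfrac{\kappa^2}{50}I,\qquad QMQ\preceq\tfrac{\kappa^2}{100}I,\qquad JJ^\top\preceq2M+\tfrac{3\kappa^2}{50}I,\qquad\|QJ\|\le\kappa.\tag{C.4}
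$$

Assumption 2.3 gives $\ell_0\le C\mu$. Integrating the tails in Lemma A.2 yields

$$
\|\kappa\|_{L^{2\ell_0}}+\|\xi\|_{L^{2\ell_0}}\le C,\qquad\big(\mathbb E\|\Delta\|^4\big)^{1/4}\le C\sqrt{p/n}.\tag{C.5}
$$

By the choice of $\ell_0$, for any fixed $C$ and all sufficiently small $y>0$,

$$
C\mu\,(Cy)^{\ell_0}\le(y^2/m)^{12}.\tag{C.6}
$$

A *form of weight $w$* is a sum of boundedly many traces, each of a product of boundedly many matrices with dimensions at most $\mu$. Each factor is $Q$, $QJ/\kappa$, $J^\top Q/\kappa$, or a random *coefficient* that does not depend on $s$. In each product, the coefficient norms multiply to at most $w$. By (C.4), a form $F$ satisfies $|F|\le C\mu w$.

**Lemma C.1 (The risk consists of forms).** Up to terms that do not depend on $s$, both $\|N\|_F^2$ and $\|\Xi\|_F^2$ are forms of weight $\kappa^2$, and $\Upsilon$ is a form of weight $\zeta$ with $\|\zeta\|_{L^2}\le C\varepsilon$. If the coordinates $s_i$, $i\in\mathcal I$, are nonzero and held fixed, then $\langle\mathbf J_{\mathcal I},N\rangle$ is a form of weight $\kappa^2\xi\|x_{\mathcal I}\|_\infty$.

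*Proof.* The first two claims follow by expanding $M$ in

$$
\|N\|_F^2=\tfrac{(\mu-d)\nu}m+\operatorname{tr}(QMQ),\qquad\|\Xi\|_F^2=\tfrac{d\nu}m+\operatorname{tr}(PH)+\|QJ\|_F^2.
$$

If $q\le p$, put $H_\Delta=G\Delta G^\top-m^{-1}(\operatorname{tr}\Delta)I$. With $\Delta_{11}$ the leading $d\times d$ block of $\Delta$,

$$
\Upsilon=\tfrac dm\operatorname{tr}\Delta+\operatorname{tr}(PH_\Delta)+\operatorname{tr}(QJ\Delta_{11}J^\top Q).
$$

Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^q$ gives $\mathbb E[\|H_\Delta\|^2\mid L]\le C\|\Delta\|^2$. Take $\zeta=\|H_\Delta\|+\kappa^2\|\Delta\|$.

If $q>p$, then

$$
\Upsilon=\operatorname{tr}\Big[\Delta\big(\tfrac\nu mP+PHP-2PG_1J^\top Q+QJJ^\top Q\big)\Big].
$$

Take $\zeta=(\sqrt{q/p}+\kappa^2)\|\Delta\|$. In both cases (C.5) gives $\|\zeta\|_{L^2}\le C\varepsilon$.

Finally, $J_{\mathcal I}=JUJ$, where $U=L_1^{-1}X_{\mathcal I}\Pi^\top$ if $q\le p$ and $U=X_{\mathcal I}L_1^{-1}\Pi^\top$ otherwise. Since $J(J+G_1)^\top=M-G_1J^\top-H$ and $MQ=QMQ$,

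$$
\langle\mathbf J_{\mathcal I},N\rangle=\operatorname{tr}\big[QJ\,U\,(QMQ-G_1J^\top Q-HQ)\big].
$$

This form has weight $\kappa^3\|U\|\le\kappa^2\xi\|x_{\mathcal I}\|_\infty$. □

A *word of length $\ell$* is a product $W_0XW_1\cdots XW_\ell$ whose coefficients $W_j$ do not depend on $s$. Its *weight* is $\prod_j\|W_j\|$. The *size* of a formal series of words is the sum of their weights, each multiplied by $\xi^{-\ell}$. Size is submultiplicative. It bounds the operator norm whenever $\xi\|x\|_\infty\le1$.

**Lemma C.2 (Series expansion).** If $\xi\|x\|_\infty\le1$, then $M$ has exactly $d$ eigenvalues above $\kappa^2$. On this region, $Q$ and $QJ/\kappa$ are given by series of size at most $5$.

*Proof.* Let $D=\operatorname{diag}(\kappa A^{-1},I_{\mu-d})$. It has size at most $1.1$, and $DJ=\kappa\Pi$. Hence

$$
D(\kappa^{-2}M-zI)D^\top=\operatorname{diag}(I_d,-zI_{\mu-d})+V_z,
$$

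$$
V_z=\kappa^{-1}(\Pi G_1^\top D^\top+DG_1\Pi^\top)+\kappa^{-2}DHD^\top-z\operatorname{diag}(\kappa^2A^{-1}A^{-\top},0).
$$

For $|z|=1$, the size of $V_z$ is at most $0.22+0.0121+0.01<1/4$. At $z=1$, Sylvester's law of inertia gives the eigenvalue count. Together with (C.4), this yields

$$
Q=D^\top\Gamma D,\qquad\Gamma=-\frac1{2\pi i}\oint_{|z|=1}\big(\operatorname{diag}(I,-zI)+V_z\big)^{-1}dz.
$$

Write $\operatorname{diag}(I,-zI)^{-1}=\Pi\Pi^\top-z^{-1}(I-\Pi\Pi^\top)$, which has size $2$. The Neumann series of the integrand then has size at most $4$. Each of its words carries a power of $z$, and integration retains those with power $-1$. So $\Gamma$ has size at most $4$. Since $QJ/\kappa=D^\top\Gamma\Pi$, both size bounds follow. □

The next lemma compares an arbitrary spectrum with one whose directions are all strong.

**Lemma C.3 (Stability).** Let $F$ be a form of weight $w$.

1. For all $s,s'$, we have $|F(s)-F(s')|\le Cdw$.
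2. If $s,s'$ differ in $k\ge1$ coordinates and $\|x'\|_\infty\le c$, then $\mathbb E|F(s)-F(s')|\le Ck\|w\|_{L^2}$.

*Proof.* Let $\|\cdot\|_1$ be the nuclear norm. Telescoping each product gives

$$
|F(s)-F(s')|\le Cw\big(\|Q-Q'\|_1+\kappa^{-1}\|QJ-Q'J'\|_1\big).\tag{C.7}
$$

Both differences have rank at most $2d$, so (C.4) proves part 1.

For part 2, first suppose $\xi\|x'\|_\infty\le1$, and rescale so that $\kappa=1$. Fix a smooth $f:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Lemma C.2 and (C.4) give $f(M')=Q'$.

The matrix $J-J'$ has rank at most $k$, so $M-M'$ has rank at most $2k$. By interlacing, $f(M)-Q=f(M)P$ has rank at most $2k$. It is a contraction supported on eigenvalues of $M$ below $1$. Thus (C.4) gives

$$
\|f(M)-Q\|_1+\|(f(M)-Q)J\|_1\le Ck.
$$

Now put $R=(M+I)^{-1}$. By (C.4), $R\succ0$ and $\|R\|,\|RJ\|\le2$, and the same holds for $R'$. The differences $R-R'$ and $RJ-R'J'$ have rank at most $3k$, hence nuclear norm at most $Ck$.

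Choose $\tilde f\in C_c^\infty(\mathbb R)$ with $\tilde f(v)=f(1/v-1)/v$ on $(0,2]$, so that $f(M)=\tilde f(R)R$. Duhamel's formula gives $\|e^{iuR}-e^{iuR'}\|_1\le|u|\|R-R'\|_1$. Fourier inversion then gives $\|\tilde f(R)-\tilde f(R')\|_1\le Ck$. Consequently,

$$
\|f(M)-f(M')\|_1+\|f(M)J-f(M')J'\|_1\le Ck,
$$

and (C.7) is at most $Ckw$.

On the complementary event, $|F(s)-F(s')|\le C\mu w(\xi\|x'\|_\infty)^{\ell_0}$. By Cauchy–Schwarz, (C.5) and (C.6), this has expectation at most $\|w\|_{L^2}$. □

### C.3 Polynomial Approximation of the Risk

**Lemma C.4 (Dimension-free curvature).** For each $\mathcal I\subseteq[d]$ there is a polynomial

$$
\widetilde{\mathcal E}_{\mathcal I}(x)=\mathcal E_\infty+\alpha\|x\|^2+2\alpha\|x_{\mathcal I}\|^2+e_{\mathcal I}(x)
$$

with the following properties. Write $e=e_{[d]}$ and $\widetilde{\mathcal E}=\widetilde{\mathcal E}_{[d]}$, and suppose $y:=\|x\|_\infty\le c$.

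1. If $t_i=x_i^{-2}$ for all $i$, then $|\mathcal E_{\mathcal I}(t)-\widetilde{\mathcal E}_{\mathcal I}(x)|\le(y^2/m)^{12}$.
2. Each $e_{\mathcal I}$ is even in every coordinate and vanishes at $0$. The polynomial $e$ is symmetric, and $e_{\mathcal I}=e$ on $\{x_{\mathcal I^c}=0\}$.
3. We have $\|\nabla^2e_{\mathcal I}(x)\|\le C(\varepsilon+y^2)$. Third derivatives of $e$ in unit directions are bounded by $C$.

*Proof.* **Truncation.** By Lemma C.2, a form of weight $w$ has an expansion $\sum_\ell F_\ell(x)$. Here $F_\ell$ is a sum of traces of words of length $\ell$, with total weight $w_\ell$, and $\sum_\ell w_\ell\xi^{-\ell}\le Cw$. Apply this to $\|N\|_F^2$ and $\Upsilon$. Keep the constants and all terms with $\ell<\ell_0$, and take expectations. Call the resulting polynomials $\phi$ and $\psi$, and define

$$
\widetilde{\mathcal E}_{\mathcal I}=m-\phi-\sum_{i\in\mathcal I}x_i\partial_i\phi+\psi.
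$$

The operator $\sum_{i\in\mathcal I}x_i\partial_i$ turns a word of length $\ell$ into $\ell\le2^\ell$ words of no larger weight. On $\{2\xi y\le1\}$, it sends the series of $\|N\|_F^2$ to that of $-2\langle\mathbf J_{\mathcal I},N\rangle$. On this event, each of the three truncation errors is therefore at most $C\mu w(2\xi y)^{\ell_0}$, with $w=\kappa^2$ or $w=\zeta$.

Off this event, the same expression bounds each truncated polynomial, and by Lemma C.1 it also bounds each form. Taking expectations gives an error of at most $C\mu(Cy)^{\ell_0}$. Part 1 follows from (C.6).

**Symmetry.** The polynomials $\phi,\psi$ have degree below $\ell_0$ and approximate $\Phi,\Psi$ to order $y^{\ell_0}$. They therefore inherit invariance under permutations and sign changes.

**The constant term.** Fix the dimensions and let $x\to0$. Both $QJ$ and $J(J+G_1)^\top Q=QMQ-G_1J^\top Q-HQ$ stay bounded, while $A^{-1}\to0$. Hence $Q\Pi\to0$ and $Q(J+G_1)\to0$. So $\Xi$ converges to $G$ with its lower-right $(\mu-d)\times(\nu-d)$ block set to zero. Dominated convergence in (C.1) gives

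$$
\widetilde{\mathcal E}(0)=\frac nm\Big(\frac{dq}{n-d-1}+\frac{d(p-d)(n-1)}{(n-d-1)(n-p-1)}\Big)=\mathcal E_\infty.
$$

**The quadratic term of $\phi$.** In this step only, constants may depend on the dimensions. Condition on $G_1$ and $L$, and suppose $\|G_1\|\|A^{-1}\|\le1/2$. The complementary event has probability $O(y^4)$ and contributes $O(y^4)$ to $\Phi$.

In a suitable basis, $\mathbf Y\mathbf Y^\top=\operatorname{diag}(\Lambda,0)+W$. Here $\Lambda=(J+G_1)^\top(J+G_1)$, and $W$ is distributed as $G_2G_2^\top$. We claim that

$$
\|N\|_F^2=\operatorname{tr}W_{22}-\operatorname{tr}(W_{21}\Lambda^{-1}W_{12})+O(\|W\|^3\|\Lambda^{-1}\|^2).
$$

If $\|W\|\|\Lambda^{-1}\|>1/4$, the remainder dominates every other term. Otherwise, for $j\le\mu-d$, let $z\in[0,\|W\|]$ be the $j$th smallest eigenvalue of $\mathbf Y\mathbf Y^\top$. It is also the $j$th smallest eigenvalue of $W_{22}-W_{21}(\Lambda+W_{11}-zI)^{-1}W_{12}$, by inertia of the Schur complement. Weyl's inequality proves the claim.

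Now $\mathbb E[W_{12}W_{21}]=(p-d)(q-d)m^{-2}I_d$. Since $J+G_1=(\Pi+G_1A^{-1})A$, we have $\operatorname{tr}\Lambda^{-1}=\|A^{-1}\|_F^2\,(1+O(\|G_1\|\|A^{-1}\|))$. Finally, $\mathbb E\|A^{-1}\|_F^2=n\|x\|^2/(n-d-1)$. Thus the quadratic part of $\phi$ is $-\alpha\|x\|^2$.

It follows that $\widetilde{\mathcal E}_{\mathcal I}$ has the stated shape. The polynomial $e_{\mathcal I}$ collects the terms of degree at least $4$ coming from $\phi$ and those of degree at least $2$ in $\psi$. This proves part 2.

**Curvature.** Differentiate the trace of a word $j\in\{2,3\}$ times in a unit direction $v$. This produces at most $\ell^j$ traces, each containing $V=\operatorname{diag}(v)$ at least twice. The inequality $|\operatorname{tr}(VWVW')|\le\|V\|_F^2\|W\|\|W'\|$ bounds each trace without a dimension factor. Therefore $|\partial_v^jF_\ell|\le\ell^jw_\ell y^{\ell-j}$. By (C.5), $\mathbb Ew_\ell\le C^{\ell+1}\|w\|_{L^2}$ for $\ell<\ell_0$. Hence

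$$
\|\nabla^2e_{\mathcal I}(x)\|\le\sum_{\ell\ge4}\ell^3C^\ell y^{\ell-2}+\varepsilon\sum_{\ell\ge2}\ell^2C^\ell y^{\ell-2}\le C(y^2+\varepsilon).
$$

The same summation with $j=3$ bounds the third derivatives. □

### C.4 Proof of the Two-Sided Oracle Inequality

We choose a large constant $\theta_1$, then a larger constant $\theta_2$, and then take $\varepsilon$ small. The constants in the preceding lemmas do not depend on these choices. We arrange that those lemmas apply on the cube $\|x\|_\infty^2\le1/\theta_1$, and that on this cube

$$
\|\nabla^2e_{\mathcal I}\|\le\alpha/10,\qquad\theta_1^{-11}\le\alpha/20.\tag{C.8}
$$

Given $t$, define

$$
t_i'=\max(t_i,\theta_1),\qquad x_i'=(t_i')^{-1/2},\qquad k=\#\{i:t_i<\theta_1\},\qquad\mathcal I=\{i:t_i\ge\theta_2\}.
$$

**Lemma C.5 (Raising weak directions).** If $k\ge1$, then

$$
\widetilde{\mathcal E}_{\mathcal I}(x')-\frac{\alpha k}{10\theta_1}\le\mathcal E(t)\le\widetilde{\mathcal E}(x')+Ck.
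$$

*Proof.* The upper bound follows from Lemma C.3(2), applied to $\|\Xi\|_F^2+\Upsilon$, and Lemma C.4(1).

For the lower bound, use (C.2) and $\Phi(t)\le\Phi(t')$. Since $t_{\mathcal I}=t'_{\mathcal I}$, Lemmas C.1 and C.3 control the changes in $\dot\Phi_{\mathcal I}$ and $\Psi$. This gives

$$
\mathcal E(t)\ge\mathcal E_{\mathcal I}(t)\ge\mathcal E_{\mathcal I}(t')-Ck(\theta_2^{-1/2}+\varepsilon).
$$

Choose $\theta_2$ and $\varepsilon$ so that the last term is at most $\alpha k/(20\theta_1)$. Replacing $\mathcal E_{\mathcal I}(t')$ by its polynomial costs at most $\theta_1^{-12}\le\alpha/(20\theta_1)$. □

*Proof of Theorem 3.1.* Suppose $k=0$. Since $e$ and its gradient vanish at $0$, Lemma C.4 gives

$$
\mathcal E(t)-\mathcal E_\infty=\big(3\alpha+O(\varepsilon+1/t_{\min})\big)\|x'\|^2.
$$

By (C.8), the coefficient lies in $[2\alpha,4\alpha]$.

Suppose $k\ge1$. Then $k/\theta_1\le\|x'\|^2$ and $|e_{\mathcal I}(x')|,|e(x')|\le\alpha\|x'\|^2/20$. Lemma C.5 gives $0.85\alpha\|x'\|^2\le\mathcal E(t)-\mathcal E_\infty\le C\|x'\|^2$.

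In both cases, $\|x'\|^2\asymp\sum_i(1+t_i)^{-1}$. □

### C.5 Proof of the Optimality of Predictive Isotropy

*Proof of Theorem 4.1.* By (4.1), we may assume $\bar t\ge20\theta_2$. Put $x_0=\bar t^{-1/2}$ and $h_i=t_i/\bar t-1$, so that $\sum_ih_i=0$. Define

$$
\mathcal A=\|x'\|^2-dx_0^2=\sum_i\mathcal A_i,\qquad\mathcal A_i=x_i'^2-x_0^2+x_0^2h_i.
$$

If $t_i\ge\theta_1$, then $\mathcal A_i=h_i^2/t_i$. If $i\notin\mathcal I$, then $0.9\,x_i'^2\le\mathcal A_i\le x_i'^2$. Consequently,

$$
\mathcal A\asymp\sum_i\frac{h_i^2}{1+t_i},\qquad\frac k{\theta_1}\le\|x'_{\mathcal I^c}\|^2\le\frac{\mathcal A}{0.9}.\tag{C.9}
$$

**Step 1: the polynomial.** We have $x_i'-x_0\ge-x_0h_i/2$ for every $i$. For $t_i\ge\theta_1$ this is the tangent inequality for $v\mapsto v^{-1/2}$. For the other coordinates it follows from $x_i'\ge2x_0$. Summing gives $\sum_i(x_i'-x_0)\ge0$.

Let $\delta$ be the maximum of $\|\nabla^2e\|$ on the cube of radius $\|x'\|_\infty$, which contains $x_0\mathbf 1$. By symmetry and $\nabla e(0)=0$, we have $\nabla e(x_0\mathbf 1)=\rho\mathbf 1$ with $|\rho|\le\delta x_0$. Taylor's formula gives

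$$
|e(x')-e(x_0\mathbf 1)|\le\delta x_0\sum_i(x_i'-x_0)+\frac\delta2\|x'-x_0\mathbf 1\|^2=\frac\delta2\mathcal A.
$$

Therefore

$$
\big|\widetilde{\mathcal E}(x')-\widetilde{\mathcal E}(x_0\mathbf 1)-3\alpha\mathcal A\big|\le\delta\mathcal A/2.\tag{C.10}
$$

**Step 2: the case $k\ge1$.** The polynomial $e_{\mathcal I}-e$ and its gradient vanish on $\{x_{\mathcal I^c}=0\}$. So (C.8) gives

$$
\widetilde{\mathcal E}_{\mathcal I}(x')\ge\widetilde{\mathcal E}(x')-2.1\alpha\|x'_{\mathcal I^c}\|^2.
$$

Also $|\mathcal E(\bar t\mathbf 1)-\widetilde{\mathcal E}(x_0\mathbf 1)|\le\alpha/(20\theta_1)$. Combining these bounds with Lemma C.5, (C.9) and (C.10),

$$
\mathcal E(t)-\mathcal E(\bar t\mathbf 1)\ge\Big(2.95-\frac{2.1+0.1+0.05}{0.9}\Big)\alpha\mathcal A=0.45\,\alpha\mathcal A.
$$

The upper bound in Lemma C.5 similarly gives $\mathcal E(t)-\mathcal E(\bar t\mathbf 1)\le C\mathcal A$. This proves (4.2) when $k\ge1$.

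**Step 3: the case $k=0$.** Now $\mathcal A=\sum_i1/t_i-d/\bar t$. Regard $r=\mathcal E-\widetilde{\mathcal E}$ as a function of $h$. We claim that

$$
|r(h)-r(0)|\le C\mathcal A/t_{\min},\tag{C.11}
$$

with $C$ independent of $\theta_1$. Together with (C.10) and Lemma C.4(3), this proves (4.3). For $\theta_1$ large, it also proves (4.2).

Suppose $\|h\|\ge1/4$. If $t_{\min}\le\bar t/2$, the smallest coordinate alone gives $\mathcal A\ge1/(4t_{\min})$. Otherwise,

$$
\mathcal A\ge\frac{\|h\|^2}{\bar t(1+\|h\|)}\ge\frac1{40t_{\min}}.
$$

Since $|r(h)|,|r(0)|\le t_{\min}^{-12}$, (C.11) follows.

Suppose $0<\|h\|<1/4$. Put $u=m\bar t$ and $r_1(z)=r(zh/\|h\|)$ for $|z|\le1/4$. Lemma C.4 gives $|r_1|\le Cu^{-12}$. That lemma, (C.3) and the chain rule give $|r_1'''|\le Cu^3$. Symmetry and $\sum_ih_i=0$ give $r_1'(0)=0$.

Taylor's formula at $z=u^{-5}$ shows that $|r_1''(0)|\le Cu^{-2}$. Hence $|r_1(z)-r_1(0)|\le Cu^{-2}z^2$ for $|z|\le u^{-5}$. For larger $|z|$, the same estimate follows from the uniform bound on $r_1$. Since $\mathcal A\ge0.8\|h\|^2/\bar t$, this proves (C.11). □

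### C.6 Proof of Failure at the Noise Floor

*Proof of Theorem 4.2.* For $z>0$, let $\varphi(z)=\Phi(z^2\mathbf 1)-\Phi(dz^2,0,\dots,0)$. By Lemma C.3(1), any two values of $\Psi$ differ by at most $C\varepsilon d$. Thus (C.2) gives

$$
\mathcal E(z^2\mathbf 1)-\mathcal E(dz^2,0,\dots,0)\ge z\varphi'(z)-\varphi(z)-C\varepsilon d=z^2\Big(\frac{\varphi(z)}z\Big)'-C\varepsilon d.\tag{C.12}
$$

We show that $\varphi(z)/z$ must increase somewhere.

Let $Q_0$ be the projector $Q$ at zero signal. It is unchanged under $G\mapsto-G$, so the cross term vanishes in

$$
\Phi(t)\le\mathbb E\|Q_0(\mathbf J+G)\|_F^2\le\Phi(0)+\sum_it_i.
$$

With monotonicity of $\Phi$, this gives $\varphi(z)\le dz^2$.

Take $z_1=2\sqrt{\theta_1}$. Monotonicity, Lemma C.4 with $\mathcal I=\emptyset$, and (C.8) give

$$
\begin{aligned}
\varphi(z_1)&\ge\Phi(4\theta_1\mathbf 1)-\Phi(4d\theta_1,\theta_1,\dots,\theta_1)\\
&\ge\frac\alpha{\theta_1}\Big(0.95(d-1)-\frac{1.05\,d}4-0.1\Big)-C\varepsilon d\ \ge\ \frac{\alpha d}{10\theta_1},
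\end{aligned}
$$

because $d\ge2$ and $\varepsilon$ is small.

Put $z_0=\alpha/(20\theta_1z_1)$. Then $\varphi(z_0)/z_0\le dz_0$ and $\varphi(z_1)/z_1\ge2dz_0$. By the mean value theorem, $(\varphi(z)/z)'\ge dz_0/z_1$ at some $z\in(z_0,z_1)$. At this point (C.12) is at least $d(z_0^3/z_1-C\varepsilon)\ge cd$. Take $\bar t=z^2$. □

### C.7 Proof of the Exact Threshold

*Proof of Theorem 4.4.* Here no matrix is transposed, and constants may depend on $d,\beta,\omega,\vartheta$.

**Step 1: the limiting risk.** Let the spectrum converge to an arbitrary $t\in[0,\infty)^d$. Write $\mathbf Y=[J+G_1,G_2]$, and let $P$ be its top-$d$ left singular projector. Consider

$$
F_n(c_1,c_2)=\big\|\,[(c_1J+c_2G_1,\ G_2)]_d\big\|_F^2.
$$

This function is convex, being a maximum of convex quadratics over rank-$d$ projectors. The Gram matrix of $c_1J+c_2G_1$ converges in probability to $c_1^2\operatorname{diag}(t)+c_2^2\beta I$. Near $(1,1)$, Lemma A.3 gives

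$$
F_n(c_1,c_2)\to\sum_i\Big(\beta+\beta^{-1}+\chi\big(c_1^2t_i+(c_2^2-1)\beta\big)\Big)
$$

in probability. The limit is continuously differentiable. By convexity, the gradients at $(1,1)$ converge too:

$$
\langle J,P(J+G_1)\rangle\to\sum_it_i\chi'(t_i),\qquad\langle G_1,P(J+G_1)\rangle\to\beta\sum_i\chi'(t_i).
$$

Since $\Xi=P\mathbf Y-\mathbf J$ and $\Xi_2=PG_2$,

$$
\|\Xi\|_F^2\to\sum_i\big(\beta+\beta^{-1}+\chi(t_i)+t_i-2t_i\chi'(t_i)\big),
$$

$$
\|\Xi_2\|_F^2\to\sum_i\big(\beta+\beta^{-1}+\chi(t_i)-(t_i+\beta)\chi'(t_i)\big).
$$

The bound $\|\Xi\|_F^2\le8d\|G\|^2$ and Lemma A.2 give uniform integrability. By (C.1), $\mathcal E$ converges to the first limit plus $\omega$ times the second. Subtracting $\lim\mathcal E_\infty=d(\beta+(1+\omega)/\beta)$ yields (4.4). The convergent sequence of spectra was arbitrary, so the convergence is locally uniform.

**Step 2: the limiting optimization.** Minimize $\sum_ig(t_i)$ subject to $\sum_it_i=u:=d\vartheta>1$. We have $g(v)\le g(0)+v$, with equality exactly when $v\le1$. A spectrum with all entries at most $1$ is therefore a maximizer, and it is strictly worse than $(u,0,\dots,0)$. This proves part 3.

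A minimizer thus has an entry above $1$. It has no entry in $(0,1]$, because moving that mass to an entry above $1$ decreases both terms. Strict convexity of $g$ on $(1,\infty)$ forces its positive entries to be equal. If there are $k<u$ of them, the value is

$$
V(k)=\frac{ak^2}u+\frac{bk^3}{u^2}+(d-k)(a+b-1).
$$

When $\vartheta\le1$, the choice $k=d$ is excluded. When $\vartheta>1$, every $k\le d$ is allowed, $V$ is strictly convex, and

$$
V(d)-V(d-1)=\frac{a(2d-1)}u+\frac{b(3d^2-3d+1)}{u^2}-(a+b-1).
$$

This expression decreases in $\vartheta$, is positive at $1$, is negative at $3$, and vanishes at $t_\star$. Uniform convergence now proves part 2. For $\vartheta>t_\star$, it shows that all minimizers converge to $\vartheta\mathbf 1$.

**Step 3: exact optimality.** Let $\vartheta>t_\star$. It suffices to show that $\mathcal E$ is strictly convex on a fixed ball around $\vartheta\mathbf 1$ for large $n$. Averaging a minimizer over permutations then forces it to be flat.

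Let $\Omega$ be the event that $\|G\|,\|L\|,\|L^{-1}\|\le C$ and that $\sigma_d(\mathbf Y)-\sigma_{d+1}(\mathbf Y)\ge c$ at $t=\vartheta\mathbf 1$. We have $\sigma_{d+1}(\mathbf Y)\le\|G\|$ and $\chi(\vartheta)>2$. Lemmas A.2 and A.3, with Gaussian concentration of singular values, therefore give $\mathbb P(\Omega^c)\le e^{-cm}$ for large $n$.

On $\Omega$, the Riesz formula extends the projector $P$ of $\mathbf Y\mathbf Y^\top$ holomorphically to a fixed complex ball around $t=\vartheta\mathbf 1$. The extension has rank $d$ and bounded norm. So $\Xi=P\mathbf Y-\mathbf J$ has bounded norm and rank at most $2d$ there. Hence

$$
\mathcal E^\Omega(t)=\mathbb E\big[\mathbb 1_\Omega\operatorname{tr}(\Xi L^{-1}L^{-\top}\Xi^\top)\big]
$$

is holomorphic on that ball and bounded uniformly in $n$.

At real points, Cauchy–Schwarz gives $\mathcal E-\mathcal E^\Omega=O(e^{-cm})$. By Step 1, Montel's theorem and the identity theorem, $\nabla^2\mathcal E^\Omega\to\operatorname{diag}(g''(t_i))\succ0$ uniformly on a smaller ball.

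Finally, (C.3) and Cauchy's estimates bound the third derivatives of $\mathcal E-\mathcal E^\Omega$ by $Cm^3$. A second difference with step $m^{-4}$ then bounds its Hessian by $C(m^8e^{-cm}+m^{-1})\to0$. Thus $\mathcal E$ is strictly convex on a fixed ball for large $n$, which proves part 1. □
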